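# Route Ownership and Learning in Traffic Network Games: When Does It Pay to Vary a Toll?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Finitely many drivers, with private valuations and a common Logit parameter, learn from their own payoffs how to choose among parallel routes. Some routes belong to an owner who resets anonymous tolls every day to maximize long-run average revenue. If he owns one route and no route is congested, we prove that no bounded, load-independent toll policy beats the best constant toll, whatever the valuations and the Logit parameter. Congestion on his own route adds only an explicit error term, provided demand is regular and delays are convex with small increments. If he owns two routes, the free routes are uncongested and drivers differ in willingness to pay, then anonymous tolls and subsidies that react to the drivers' perceptions come arbitrarily close to the revenue of personalized pricing. Finally, with identical drivers and a large Logit parameter, an owner of an uncongested road who has these instruments can price as if a competing congestible road were always jammed.

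## 1. Introduction

A driver who learns from experience judges a road by what it cost her in the past. While she stays away from it, she does not notice that its toll has changed. A private operator may try to exploit this, attracting drivers with cheap days and overcharging them afterward. Since frequent and occasional users sample the toll differently, a varying toll might even let him discriminate among drivers who all face the same price.

Melo (2011) studies the payoff-based learning procedure of Cominetti, Melo, and Sorin (2010) when a planner charges marginal cost tolls. His closing remarks allow private valuations of the routes and propose handing the routes to profit-maximizing owners. Later work has examined the stability of the procedure (Dumett and Cominetti 2018) and adaptive tolls for a planner (Maheshwari et al. 2021). Taken together, Melo's two remarks raise a question that we have not seen asked: against these learners, does an owner gain by varying an anonymous toll?

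We give three answers, all for a common Logit parameter $\beta$ and bounded tolls that may be negative.

- **One owned route.** Without congestion, a constant toll is exactly optimal among load-independent policies, even if the owner observes every driver's perceptions (Theorem 1). Now let his route alone be congested, with convex delays whose increments are at most $\delta<4/\beta$. If demand is regular, varying the toll gains at most $\delta(1+\sqrt N/2)$ for each of the $N$ drivers (Corollary 2).
- **Two or more owned routes.** If the free routes are uncongested and no two drivers have the same vector of willingness to pay, anonymous tolls approach the revenue of personalized tolls (Theorem 2). Any second route will do, however poor, and it can multiply revenue by a factor of order $\ln N$.
- **A congested free route.** With identical drivers and $\beta$ large, the owner of one uncongested route can collect from every driver almost the delay of the free route at full load (Theorem 3).

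The policies in Theorems 2 and 3 use large subsidies and knowledge of the perceptions.

The closest results that we know are those of Braverman et al. (2018). They show that a seller of one item can extract almost all the surplus from buyers who use standard "mean-based" no-regret algorithms. They also design an algorithm that holds the seller to the revenue of Myerson (1981), by making each buyer compete against copies of herself with lower valuations. Theorem 1 shows that plain averaging of experienced payoffs gives a protection of this kind against a varying price, exactly and at every noise level. Theorem 2 shows that a second product destroys it. Our proof of Theorem 1 shares with theirs the idea of comparing a buyer with lower types, but it uses a concave order on perceived prices instead of incentive constraints. The conclusion recalls that of Stokey (1979) for forward-looking buyers. Pricing to consumers who learn about quality from experience has been studied by Hopkins (2007) for a duopoly, and by DeCroix, Long, and Tong (2021) with personalized prices.

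Section 2 presents the model and a revenue identity. Section 3 treats a single owned route. Section 4 contains the two cases in which varying the toll pays, and Section 5 discusses limitations. The Appendix proves two lemmas on stochastic approximation.

## 2. Route Ownership and Payoff-Based Adaptive Dynamics

On each day $n\ge1$, players $i=1,\dots,N$ choose among parallel routes. The routes are divided into a nonempty set $\mathcal O$ of *owned* routes and a nonempty set $\mathcal F$ of *free* routes. Route $r$ has delay $c^r_u$ under load $u$, with $c^r_1\le\dots\le c^r_N$, and player $i$ values it at $\nu^{ir}$.

Before the choices of day $n$, the owner fixes a toll schedule $p^r_n(u)$ on each owned route. We set $p_n^r=0$ on free routes and call $q^r_n(u)=c^r_u+p^r_n(u)$ the *full price*. A *policy* is a rule that selects the tolls as a function of the entire past. Tolls may be negative, and they are bounded by a constant that may depend on the policy. A policy is *flat* if its tolls do not depend on $u$, and *constant* if they depend neither on $u$ nor on $n$.

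Players do not see the tolls in advance. Player $i$ holds a perception $x^{ir}_n$ of the payoff of each route, and we work with the *perceived price* $y_n^{ir}=\nu^{ir}-x_n^{ir}$. Given the past, the players choose independently with probabilities

$$\pi_n^{ir}=\frac{\exp\beta(\nu^{ir}-y_n^{ir})}{\sum_a\exp\beta(\nu^{ia}-y_n^{ia})},\qquad\beta>0. \tag{1}$$

Let $X^{ir}_n$ indicate that $i$ chooses $r$, and let $U_n^r=\sum_iX_n^{ir}$. Only the chosen route is updated:

$$y^{ir}_{n+1}=y^{ir}_n+\gamma_nX^{ir}_n\big[q^r_n(U^r_n)-y^{ir}_n\big]. \tag{2}$$

We take $\gamma_n=n^{-\alpha}$ with $1/2<\alpha<1$. Other step sizes, including $1/n$, are discussed in Section 5. The vector $y_n$ remains in a compact box, so the probabilities (1) are bounded away from zero.

Write $\mathbb E_n$ for expectation given the past, and $U^r_{-i}$, $U^r_{-ij}$ for the load without player $i$, or without $i$ and $j$. The expected increment in (2) is $\gamma_nf_n$, where

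$$f_n^{ir}=\pi_n^{ir}(Q_n^{ir}-y_n^{ir}),\qquad Q_n^{ir}=\mathbb E_n\,q_n^r(1+U^r_{-i}).$$

For flat tolls $p(t)$, the corresponding adaptive dynamics is

$$\dot y^{ir}=\pi^{ir}\big[p^r(t)+\mathbb E\,c^r_{1+U^r_{-i}}-y^{ir}\big]. \tag{3}$$

For bounded random sequences we write

$$a_n\lesssim b_n\quad\text{if}\quad\limsup_{T\to\infty}\frac1T\sum_{n\le T}(a_n-b_n)\le0\ \text{ almost surely},$$

and $a_n\approx b_n$ if this holds in both directions. These relations can be added and chained. The owner's revenue on day $n$ is $R_n=\sum_{i}\sum_{r\in\mathcal O}X_n^{ir}p_n^r(U_n^r)$.

Under a varying toll the process need not converge. The next two lemmas, proved in the Appendix, take the place of a convergence theorem.

**LEMMA 1:** *Under every policy the following hold.*

*(a) $\nabla S(y_n)\cdot f_n\approx0$ for every $C^1$ function $S$.*

*(b) Almost surely, if the full price of route $r$ eventually stays in an interval $I$, then the distance from $y^{ir}_n$ to $I$ tends to zero.*

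A *path* is a piecewise constant map $p:[0,L]\to\mathbb R^{\mathcal O}$. Put $t_n=\sum_{k<n}\gamma_k$. The owner *follows the path from day $n$* if he charges the flat tolls $p(t_k-t_n)$ on the days $k\ge n$ with $t_k-t_n<L$. These days form a *cycle*.

**LEMMA 2:** *Suppose that the paths used by a policy have uniformly bounded lengths and numbers of jumps.*

*(a) Consider the largest distance, over a cycle starting on day $n$, between $y_k$ and the solution of (3) issued from $y_n$, evaluated at $t_k-t_n$. Almost surely it tends to zero as $n\to\infty$.*

*(b) Suppose that almost surely all late days belong to cycles, and that the $\gamma_k$-weighted average of a bounded sequence $a_k$ over each cycle is at least $v-o(1)$. Then $a_n\gtrsim v$.*

Let $\bar H(\pi)=-\mathbb E\sum_{r\in\mathcal O}U^rc^r_{U^r}$. This is the planner's objective in Melo (2011), restricted to the owned routes.

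**PROPOSITION 1:** *Under every policy, even one that charges different players different tolls,*

$$R_n\approx\sum_i\sum_{r\in\mathcal O}\pi_n^{ir}y_n^{ir}+\bar H(\pi_n).$$

*Proof:* The strong law for bounded martingale differences gives $R_n\approx\mathbb E_nR_n=\sum_{i}\sum_{r\in\mathcal O}\pi_n^{ir}Q_n^{ir}+\bar H(\pi_n)$. Lemma 1(a) with $S=y^{ir}$ gives $\pi_n^{ir}Q_n^{ir}\approx\pi_n^{ir}y_n^{ir}$. Neither step uses anonymity. ■

Thus, in the long run, a player pays what she believes she pays. Until Section 4.2 we assume:

**(U)** *The free routes are uncongested: $c^a_u=c^a$ for $a\in\mathcal F$.*

Define the *willingness to pay* and the *demand* of player $i$ for an owned route $r$ by

$$\theta^{ir}=\nu^{ir}-\frac1\beta\ln\sum_{a\in\mathcal F}e^{\beta(\nu^{ia}-c^a)},\qquad d^{ir}(y^i)=\frac{e^{\beta(\theta^{ir}-y^{ir})}}{1+\sum_{s\in\mathcal O}e^{\beta(\theta^{is}-y^{is})}}.$$

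By Lemma 1(b), $y_n^{ia}\to c^a$ on free routes. Hence, almost surely,

$$\pi_n^{ir}=d^{ir}(y^i_n)+o(1)\qquad(r\in\mathcal O). \tag{4}$$

## 3. Optimality of a Constant Toll on a Single Route

Let there be one owned route, whose index we drop, so that $d^i(y)=1/(1+e^{\beta(y-\theta^i)})$. Number the players so that $\theta^1\le\dots\le\theta^N$. We consider policies for which, with some constant $\eta<4/\beta$,

$$0\le q_n(u+1)-q_n(u)\le\eta\qquad\text{for all } n \text{ and } 1\le u<N. \tag{5}$$

If $\delta=\max_u(c_{u+1}-c_u)$ satisfies $\beta\delta<4$, every flat policy qualifies. In particular this is so when the route is uncongested.

A keener player uses the route more often and therefore smooths the toll less. The first lemma makes this precise.

**LEMMA 3:** *Assume (U) and (5). If $\theta^i\le\theta^j$, then $\phi(y^j_n)\lesssim\phi(y^i_n)$ for every nondecreasing concave $\phi:\mathbb R\to\mathbb R$.*

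*Proof:* Let $z_i(y)=y+\beta^{-1}e^{\beta(y-\theta^i)}$, so that $z_i'=1/d^i$. By (4), $z_i'(y_n^i)f_n^i=Q_n^i-y_n^i+o(1)$. Put $w_n=z_i(y_n^i)-z_j(y_n^j)$. Given a continuous function $g$, apply Lemma 1(a) to a primitive of $g$ evaluated at $z_i(y^i)-z_j(y^j)$. This yields

$$g(w_n)\big[(y_n^j-y_n^i)-(Q_n^j-Q_n^i)\big]\approx0. \tag{6}$$

We use two choices of $g$.

*Step 1.* Let $s_n=(y_n^j-\theta^j)-(y_n^i-\theta^i)$, so that $s_n\le y_n^j-y_n^i$. Conditioning on the choices of $i$ and $j$, and using (5) and $|(d^i)'|\le\beta/4$, we get

$$Q_n^j-Q_n^i=(\pi_n^i-\pi_n^j)\,\mathbb E_n\big[q_n(2+U_{-ij})-q_n(1+U_{-ij})\big]\le\tfrac{\beta\eta}4\,s_n^++o(1).$$

Take $g(w)=(\theta^i-\theta^j-w)^+$. Since

$$\theta^i-\theta^j-w_n=s_n+\beta^{-1}\big(e^{\beta(y_n^j-\theta^j)}-e^{\beta(y_n^i-\theta^i)}\big),$$

$g(w_n)$ vanishes when $s_n\le0$ and is at least $s_n$ otherwise. The left side of (6) is therefore at least $(1-\beta\eta/4)(s_n^+)^2-o(1)$. Hence $(s_n^+)^2\approx0$, and the Cauchy–Schwarz inequality gives $s_n^+\approx0$. Consequently

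$$(Q_n^j-Q_n^i)^+\approx0. \tag{7}$$

If $\theta^i=\theta^j$, exchanging the two players gives $|y_n^i-y_n^j|\approx0$, which proves the lemma in that case.

*Step 2.* Let $\theta^i<\theta^j$, and let $J$ be a compact interval containing all perceived prices. By uniform approximation on $J$ we may take $\phi$ to be $C^1$. The function $h=z_i-z_j$ is strictly increasing. Let $\mu(w)$ be the point of $J$ at which $h$ is closest to $w$, and take $g=\phi'\circ\mu$, which is continuous, bounded and nonnegative.

We have $w_n=h(y_n^i)+z_j(y_n^i)-z_j(y_n^j)$. If $y_n^j\ge y_n^i$, then $w_n\le h(y_n^i)$, so $\mu(w_n)\le y_n^i$ and $g(w_n)\ge\phi'(y_n^i)$. If $y_n^j\le y_n^i$, these inequalities are reversed. In both cases

$$\phi(y_n^j)-\phi(y_n^i)\le\phi'(y_n^i)(y_n^j-y_n^i)\le g(w_n)(y_n^j-y_n^i).$$

By (6) and (7), the last expression is $\approx g(w_n)(Q_n^j-Q_n^i)\lesssim0$. ■

For a unit cost $\kappa$, the static profit from player $k$ and the static monopoly profit are

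$$\rho_k(y)=(y-\kappa)d^k(y),\qquad D(\kappa)=\max_y\sum_k\rho_k(y).$$

No $\rho_k$ is concave, and their sum can have many local maxima, so Lemma 3 does not apply to them directly. The next lemma supplies concave functions to which it does apply.

**LEMMA 4:** *There are nondecreasing concave functions $\phi_1,\dots,\phi_N$ on $\mathbb R$ such that, with $\phi_{N+1}=0$,*

$$\rho_k+\phi_{k+1}\le\phi_k\quad(k=1,\dots,N),\qquad\phi_1\le D(\kappa).$$

*Proof:* After an affine change of variable, $\kappa=0$ and $\beta=1$. We need three facts on $[0,\infty)$.

(i) We have $\rho_k'=d^k[1-y(1-d^k)]$, and $y(1-d^k)$ increases with $y$ and decreases with $\theta^k$. So $\rho_k$ increases strictly up to a point $\hat y_k$ and then decreases to zero, and $\hat y_1\le\dots\le\hat y_N$.

(ii) We have $\rho_k''=d^k(1-d^k)[y(1-2d^k)-2]$, and $y(1-2d^k)$ is increasing once it is positive. So $\rho_k$ is first concave and then convex.

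(iii) For $0\le a<b$, let $E_k=\rho_k(b)-\rho_k(a)-\rho_k'(a)(b-a)$. A direct computation gives

$$E_k=d^k(a)\big(1-d^k(a)\big)\left[a(b-a)-b\,(e^{b-a}-1)\,\frac{e^{\theta^k}+e^a}{e^{\theta^k}+e^b}\right].$$

The bracket decreases with $\theta^k$. So $E_k<0$ implies $E_j<0$ for all $j>k$.

Let $\Lambda_k=\sum_{j\ge k}\rho_j$, and let $\bar y_k$ be a maximizer of $\Lambda_k$. By (i), $\bar y_k\ge\hat y_k$. Define $\phi_k$ on $[0,\bar y_k]$ as the least concave majorant of $\Lambda_k$ on that interval. Set $\phi_k(y)=\Lambda_k'(0)y$ for $y\le0$ and $\phi_k(y)=\Lambda_k(\bar y_k)$ for $y\ge\bar y_k$. Since each $d^j$ is decreasing, on $[0,\infty)$ we have

$$\Lambda_k(y)\le\phi_k(y)\le\min\{\Lambda_k'(0)y,\ \Lambda_k(\bar y_k)\}.$$

It follows that $\phi_k$ is concave and nondecreasing on $\mathbb R$, and that $\phi_1\le D(0)$.

It remains to show that $h=\rho_k+\phi_{k+1}-\phi_k\le0$. For $y\le0$ we have $h(y)=y\,[d^k(y)-d^k(0)]\le0$. Also $h\le0$ at every $y\ge0$ where $\phi_{k+1}=\Lambda_{k+1}$, which settles $k=N$. For $k<N$, one such point is $\bar y_{k+1}\ge\hat y_k$, and $h$ is nonincreasing beyond it.

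Any remaining point lies in an interval $(a,b)\subset[0,\bar y_{k+1}]$ on which $\phi_{k+1}$ is affine and at whose ends it equals $\Lambda_{k+1}$. As $\Lambda_{k+1}$ lies below this chord, $\sum_{j>k}E_j\ge0$. By (iii), $E_k\ge0$.

Let $\chi$ be the chord of $\rho_k$ over $[a,b]$. The function $\rho_k-\chi$ vanishes at $a$ and $b$, and its derivative at $a$ is $-E_k/(b-a)\le0$. So it is nonpositive on the initial part of $[a,b]$ where it is concave. By (ii) it is convex on the rest, and hence nonpositive there too. Therefore $h\le\chi+\phi_{k+1}-\phi_k$ on $[a,b]$. The right side is convex and equals $h\le0$ at both ends, so $h\le0$ on $[a,b]$. ■

We can now state the main theorem. Let $K(\kappa)=\max_{0\le u\le N}u(\kappa-c_u)$, where the term for $u=0$ is zero.

**THEOREM 1:** *Assume (U) and that one route is owned. For all valuations, all $\beta>0$ and all $\kappa\in\mathbb R$, every policy satisfying (5) has*

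$$R_n\lesssim D(\kappa)+K(\kappa).$$

*In particular, if the owned route has a constant delay $c$, every flat policy has*

$$R_n\lesssim\max_p\ p\sum_id^i(c+p),$$

*and a maximizing constant toll attains this long-run average almost surely.*

*Proof:* The definition of $K$ gives $\bar H(\pi)\le K(\kappa)-\kappa\sum_i\pi^i$. By Proposition 1 and (4), $R_n\lesssim K(\kappa)+\sum_k\rho_k(y_n^k)$. Lemmas 4 and 3 then give

$$\sum_k\rho_k(y_n^k)\le\sum_k\big[\phi_k(y_n^k)-\phi_{k+1}(y_n^k)\big]=\phi_1(y_n^1)+\sum_{k\ge2}\big[\phi_k(y_n^k)-\phi_k(y_n^{k-1})\big]\lesssim D(\kappa).$$

For a constant delay take $\kappa=c$, so that $K(\kappa)=0$. Under a constant toll $p$, Lemma 1(b) gives $y_n^i\to c+p$, and hence $R_n\approx p\sum_id^i(c+p)$. ■

### 3.1. Competing Owners

Melo (2011) proposes a separate owner for each route. Without congestion, the static equilibria of that market withstand dynamic deviations.

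**COROLLARY 1:** *Suppose that no route is congested, at least one is free, and each of the others has its own owner. If constant tolls form a Nash equilibrium of the one-shot pricing game with Logit demands, then no owner can raise his long-run average revenue by deviating to a flat policy.*

*Proof:* For the deviating owner, a rival's route with a constant toll is an uncongested free route. Apply Theorem 1. ■

### 3.2. Congestion on the Owned Route

Let $\psi:(0,N)\to\mathbb R$ be the inverse of the total demand $\sum_id^i$. We call demand *regular* if $\ell\psi(\ell)$ is concave. This is the usual condition of decreasing marginal revenue.

**COROLLARY 2:** *Assume (U), one owned route with convex delays, $\beta\delta<4$, and regular demand. There is a number $V_1$ such that every flat policy has $R_n\lesssim V_1$, while some constant toll has*

$$R_n\gtrsim V_1-N\delta\big(1+\sqrt N/2\big).$$

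When $\delta=O(1/N)$, the gain per player from varying the toll is thus $O(N^{-1/2})$.

*Proof:* Let $C$ be the piecewise linear interpolation of $uc_u$ on $[0,N]$, which is convex. The concave function $\ell\psi(\ell)-C(\ell)$ has slope $+\infty$ at $0$ and tends to $-\infty$ at $N$. So it attains its maximum $V_1$ at an interior point $\ell^*$. Let $\kappa$ be the derivative of $\ell\psi(\ell)$ at $\ell^*$. It is a subgradient of $C$ there, so $D(\kappa)+K(\kappa)=V_1$. Theorem 1 gives the upper bound.

Let $c(\cdot)$ interpolate $c_u$ linearly, with $c=c_1$ on $[0,1]$. Then $C(\ell)\ge\ell c(\ell)$. Put

$$y^*=\psi(\ell^*),\qquad e=\delta(1+\sqrt N/2),\qquad p=y^*-c(\ell^*)-e,$$

so that $p\ell^*\ge V_1-Ne$. If $p<0$, the zero toll suffices. Otherwise charge $p$. With $L_n=\sum_i\pi_n^i$ we have $R_n\approx pL_n$, so it is enough to show $L_n\gtrsim\ell^*$.

Apply Lemma 1(a) to

$$S(y)=\sum_i\int_0^{y^i}(s-p)\,(d^i)'(s)\,ds-\mathbb E\sum_{u=1}^Uc_u,$$

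where $U$ is a sum of independent Bernoulli variables with means $d^i(y^i)$. We have

$$\nabla S(y_n)\cdot f_n=\sum_i|(d^i)'(y_n^i)|\,\pi_n^i\,(y_n^i-Q_n^i)^2+o(1),$$

and so $|y_n^i-Q_n^i|\approx0$. Since $\mathbb E_n|1+U_{-i}-L_n|\le1+\sqrt N/2$, we also have $Q_n^i\le p+c(L_n)+e$. This is at most $y^*$ whenever $L_n\le\ell^*$. By (4), on every day,

$$L_n\ge\ell^*-\frac\beta4\sum_i|y_n^i-Q_n^i|-o(1).\qquad■$$

## 4. Gains from Varying the Tolls

### 4.1. Several Owned Routes

Now let $\mathcal O=\{1,\dots,m\}$ with $m\ge2$, and keep (U). The owned routes may be congested. For $y\in\mathbb R^{mN}$ put

$$\Pi(y)=\sum_i\sum_{r\in\mathcal O}d^{ir}(y^i)\,y^{ir}+\bar H(d(y)),\qquad V=\sup_y\Pi(y)<\infty.$$

Each $y$ is a rest point under the personalized constant tolls $y^{ir}-\mathbb E\,c^r_{1+U^r_{-i}}$, and the revenue there is $\Pi(y)$. So $V$ is the value of personalized pricing.

With the free perceptions at their limits, (3) reads

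$$\dot y=F(y)+\sum_{r\in\mathcal O}p^rG_r(y),\qquad G_r=\sum_id^{ir}(y^i)\frac{\partial}{\partial y^{ir}},$$

where $F$ is the untolled field. The flow of $G_r$ moves all the vectors $y^i-\theta^i$ by one and the same diffeomorphism of $\mathbb R^m$. It therefore preserves the set $\mathcal C$ of states at which these vectors are pairwise distinct. The set $\mathcal C$ is open and dense. It is also connected, since its complement is a finite union of affine subspaces of codimension $m\ge2$.

Call a finite composition of flows of the fields $\pm G_r$ a *word*. Agrachev and Sarychev (2020) prove that generic vector fields can steer any finite set of distinct points simultaneously. We need this for the particular fields $G_r$. The open-orbit argument below is classical (Sussmann 1973), and the work lies in checking the rank.

**LEMMA 5:** *Any point of $\mathcal C$ can be carried to any other by a word.*

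*Proof:* Rescale so that $\beta=1$. For each player use the coordinates

$$\xi_i=\tau_i+\ln\tau_i,\quad\text{where }\tau_i=\frac{1-d^{i1}}{d^{i1}},\qquad\text{and}\qquad a_{ir}=e^{y^{ir}-\theta^{ir}}\quad(r\ge2).$$

Put $Z_i=1+\sum_{r\ge2}1/a_{ir}$. Then $\tau_i=Z_ie^{y^{i1}-\theta^{i1}}$ and $d^{ir}=\tau_i/[a_{ir}Z_i(1+\tau_i)]$ for $r\ge2$. Also $\tau_i=\Omega(\xi_i)$, where $\Omega(\xi)=W(e^\xi)$ and $W$ is Lambert's function, and $\Omega'=\Omega/(1+\Omega)$. Differentiating gives

$$G_1=\sum_i\frac\partial{\partial\xi_i},\qquad G_r=\sum_i\left[\frac{\Omega'(\xi_i)}{Z_i}\frac\partial{\partial a_{ir}}-\frac{\Omega(\xi_i)}{Z_i^2a_{ir}^2}\frac\partial{\partial\xi_i}\right]\quad(r\ge2).$$

Let $G_{r,s}$ be the field obtained from $G_r$ by replacing each $\xi_i$ with $\xi_i+s$. Its flow is the flow of $G_r$ conjugated by the time-$s$ flow of $G_1$, so it consists of words.

Suppose first that the $\xi_i$ are distinct at $y$. We claim that the vectors $G_{r,s}(y)$, for $r\ge2$ and $s\in\mathbb R$, span the tangent space. A linear form vanishing on all of them gives, for each $r$, an identity

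$$\sum_i\big[\lambda_i\Omega(\xi_i+s)+\mu_i\Omega'(\xi_i+s)\big]=0\qquad\text{for all }s.$$

Here $\lambda_i$ and $\mu_i$ are nonzero multiples of the values of the form on $\partial/\partial\xi_i$ and $\partial/\partial a_{ir}$. For $\xi<-1$, the Taylor series of $W$ (Corless et al. 1996) gives

$$\Omega(\xi)=\sum_{k\ge1}\frac{(-k)^{k-1}}{k!}e^{k\xi},$$

and no coefficient is zero. Hence $\sum_i(\lambda_i+k\mu_i)e^{k\xi_i}=0$ for all $k\ge1$. Letting $k\to\infty$ and taking the $\xi_i$ in decreasing order shows that all $\lambda_i$ and $\mu_i$ vanish. This proves the claim.

Choose $mN$ of these fields that form a basis at $y$, and compose their flows. By the inverse function theorem, words carry $y$ to every point of a neighborhood of $y$.

Now let $y\in\mathcal C$ have $\xi_i=\xi_j$ for some $i\ne j$. Then $d^{i1}=d^{j1}$, and so $d^{ir}\ne d^{jr}$ for some $r\ge2$. Along $G_r$ the derivative of $d^{i1}$ is $d^{i1}(d^{ir})^2$. A short flow of $G_r$ therefore separates $\xi_i$ from $\xi_j$ without merging any other pair. After finitely many such steps, all the $\xi_i$ are distinct.

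Words form a group of diffeomorphisms of $\mathcal C$, and we have shown that each orbit has an interior point. So all orbits are open. As $\mathcal C$ is connected, there is only one. ■

**THEOREM 2:** *Assume (U), that at least two routes are owned, and that the vectors $\theta^i=(\theta^{ir})_{r\in\mathcal O}$ are pairwise distinct. Every policy, personalized or not, has $R_n\lesssim V$. For every $\varepsilon>0$ there is an anonymous flat policy with $R_n\gtrsim V-\varepsilon$.*

*Proof:* Proposition 1 and (4) give $R_n\approx\Pi(y_n)$, and the upper bound follows. For the lower bound, choose a closed ball $\mathcal B_1\subset\mathcal C$ on which $\Pi\ge V-\varepsilon/2$. Let $\mathcal B_\lambda$ be the concentric ball with $\lambda$ times its radius. Choose $L>0$ such that untolled trajectories from $\mathcal B_{1/2}$ stay in $\mathcal B_{3/4}$ for time $L$.

*Words can be imitated.* Charge $\pm P$ on route $r$, and zero on the others, for time $s/P$. After rescaling time, the field is $\pm G_r+F/P$. As $P\to\infty$, the trajectory converges to that of $\pm G_r$ over time $s$, uniformly for initial states in a compact set. Concatenation does the same for any word.

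*Holding.* By Lemma 5 and compactness, there are finitely many words such that each point of $\mathcal B_1$ is carried into $\mathcal B_{1/4}$ by one of them. Choose $\Gamma>0$ such that $\Pi\ge V-\Gamma$ within distance 2 of the curves that these words trace from $\mathcal B_1$. Then take $P$ so large that the imitations stay within distance 1 of those curves, end in $\mathcal B_{1/2}$, and last at most $\varepsilon L/(2\Gamma)$. A *holding path* is such an imitation followed by zero tolls for time $L$.

*Approaching.* Suppose that $y^i-\theta^i=y^j-\theta^j$ for some $i\neq j$. Players $i$ and $j$ then have the same choice probabilities and the same expected delays. Under zero tolls,

$$\dot y^{ir}-\dot y^{jr}=d^{ir}(\theta^{jr}-\theta^{ir}),$$

which is nonzero for some $r$. So from any state a short untolled interval leads into $\mathcal C$, and an imitated word then leads into the interior of $\mathcal B_{1/2}$. By compactness, finitely many such *approach paths* serve all the points of the box $\mathcal K=\prod_{i,r}[c_1^r-1,c_N^r+1]$.

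*The policy.* Whenever no cycle is in progress, the owner looks at $y_n$. If $y_n\in\mathcal B_1$, he follows its holding path. If $y_n\in\mathcal K\setminus\mathcal B_1$, he follows its approach path. Otherwise he charges zero for one day. There are finitely many paths, so the tolls are bounded.

By Lemma 1(b), zero tolls eventually bring the state into $\mathcal K$, so cycles start infinitely often. By Lemma 2(a) and the convergence of the free perceptions, almost surely every late cycle ends in $\mathcal B_1$. From some day on, holding cycles therefore succeed one another. In a late holding cycle, $\Pi(y_k)\ge V-\Gamma$ during the imitation and $\Pi(y_k)\ge V-\varepsilon/2$ afterward. The weighted average over the cycle is at least $V-\varepsilon-o(1)$, and Lemma 2(b) concludes. ■

*Remark 1:* The second route need not be useful. Take the standard equal-revenue example, with one free route of payoff zero and an owned route with zero delay and $\theta^{i1}=1/i$. By Theorem 1, the optimal revenue from flat policies tends to $1$ as $\beta\to\infty$. Now give the owner a second route with arbitrary valuations and delays. Letting $y^{i2}\to\infty$ in $\Pi$ shows that $V\ge\sum_i\max_p p/(1+e^{\beta(p-1/i)})$. This bound tends to $1+\frac12+\dots+\frac1N$.

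### 4.2. A Congested Free Route

We now drop (U). By closing his road briefly, the owner can cause a jam on the free one. If the drivers then return to him quickly, they keep the memory of the jam, because they rarely test the free road again. This is a deliberate use of the "hot stove effect" of Denrell and March (2001). It is also a day-to-day counterpart of the "jam-and-harvest" tolls seen in simulations of express lanes (Pandey, Wang, and Boyles 2019), where the jam is a physical queue.

**THEOREM 3:** *Let there be one owned route with zero delay and one free route with delays $0\le c_1\le\dots\le c_N$, where $c_N>0$. Let all valuations be zero and all initial perceived prices lie in $[0,c_N]$. Every policy has $R_n\lesssim Nc_N+N/\beta$. For every $v<Nc_N$ and all sufficiently large $\beta$, some flat policy has $R_n\gtrsim v$.*

*Proof:* Normalize $c_N=1$. Write $y^i$ and $b^i$ for the perceived prices of the owned and the free route, and $\pi^i=1/(1+e^{\beta(y^i-b^i)})$ for the probability of the owned route. Always $b^i\in[0,1]$ and $\pi^i(y^i-b^i)\le1/\beta$. So Proposition 1 gives the upper bound.

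The dynamics (3) is

$$\dot y^i=\pi^i(p-y^i),\qquad\dot b^i=(1-\pi^i)(C^i-b^i),$$

where the expected delay $C^i\in[0,1]$ satisfies $C^i\ge1-\sum_{j\ne i}\pi^j$. Fix $\varepsilon\in(0,1/10)$ with $N(1-8\varepsilon)>v$. Tolls will never exceed $1+2\varepsilon$, so neither will any $y^i$. From a state with all $y^i\ge0$ we build a path in three phases. Throughout, $\beta$ is large in terms of $N$, $\varepsilon$ and $v$.

*Jam.* Charge $1+2\varepsilon$. While $y^i\le1+\varepsilon$ we have $\dot y^i\ge\varepsilon\pi^i$, and afterward $\pi^i\le e^{-\beta\varepsilon}$. Hence $\int_0^T\pi^i\,dt\le2/\varepsilon+Te^{-\beta\varepsilon}$. Integrating $\dot b^i\ge1-b^i-\sum_j\pi^j$ gives

$$\frac1T\int_0^T\sum_i(1-b^i)\,dt\le\frac NT+N^2\Big(\frac2{\varepsilon T}+e^{-\beta\varepsilon}\Big).$$

For $T=T_1=6N^2/\varepsilon^2$ the right side is at most $\varepsilon$. So by time $T_1$ there is a moment at which all $b^i\ge1-\varepsilon$. End the phase at the first such moment. Its revenue is nonnegative.

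*Recall.* At this point $z^i=y^i+\beta^{-1}e^{\beta(y^i-b^i)}$ is at most $A=e^{3\beta\varepsilon}$. Charge $-P$ for time $A/P$, at a cost of at most $NA$. In the limit $P\to\infty$, $b^i$ does not move and $z^i$ falls by $A$, because $\partial z^i/\partial y^i=1/\pi^i$. In that limit $y^i$ ends in $[-A,0]$. The convergence is uniform in the initial state. We can thus fix $P\ge A$ such that the phase ends with $b^i\ge1-2\varepsilon$ and $-A-1\le y^i\le1-8\varepsilon$.

*Harvest.* Charge $1-8\varepsilon$ for time $T_2=e^{4\beta\varepsilon}$, so that $y^i\le1-8\varepsilon$ throughout. As long as $b^i\ge1-3\varepsilon$, we have $|\dot b^i|\le1-\pi^i\le e^{-5\beta\varepsilon}$. Since $T_2e^{-5\beta\varepsilon}<\varepsilon$, this remains true during the whole phase. At its end, $y^i\ge1-8\varepsilon-(A+2)e^{-T_2/2}\ge\varepsilon$.

The average revenue along the path is at least

$$\frac{N(1-8\varepsilon)(1-e^{-5\beta\varepsilon})T_2-NA}{T_1+1+T_2},$$

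which exceeds $v$ for large $\beta$.

Whenever no cycle is in progress, the owner follows the path built from the current state if all $y_n^i\ge0$. Otherwise he charges $1$ for one day. By Lemma 1(b), cycles start infinitely often. By Lemma 2(a), late cycles track (3) and end with all $y^i>0$, so they succeed one another. Since $R_n\approx p_n\sum_i\pi_n^i$, Lemma 2(b) gives $R_n\gtrsim v$. ■

*Remark 2:* For comparison, let $c_u=(u-1)\delta$ and consider any rest point under a constant toll $p$. With $\ell=\sum_i\pi^i$ we have $y^i=p$ and $b^i\le\delta(N-\ell)$. The revenue there is at most $\delta\ell(N-\ell)+N/\beta\le\delta N^2/4+N/\beta$. Theorem 3 gives almost $\delta N(N-1)$, about four times this bound when $N$ and $\beta$ are large. The fraction of days spent in the jam phase tends to zero as $\beta\to\infty$.

## 5. Comments and Final Remarks

The choice $\gamma_n=n^{-\alpha}$ with $\alpha<1$ serves only to give all days equal weight. Take any steps in $(0,1]$ with $\sum\gamma_n=\infty$ and $\sum\gamma_n^2<\infty$, such as $1/n$. All the results remain true if day $n$ receives weight $\gamma_n$ in the averages defining $\lesssim$. The sum in the proof of Lemma 1(a) then telescopes, Lemma 2(b) is immediate, and nothing else changes.

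Theorem 1 lets the owner know all valuations and perceptions, so it also bounds an owner who knows less. Theorems 2 and 3 use that knowledge, together with large subsidies. We have not determined what can be earned in those settings with nonnegative tolls, or by observing only the loads.

The common Logit parameter is used in Lemmas 3 and 4, and we make no claim for heterogeneous parameters. We also leave open the optimal revenue when valuations differ and the free routes are congested.

## Appendix: Stochastic Approximation

The arguments are the standard ones of Benaïm (1999), arranged so as to allow tolls that depend on the past. Write (2) as

$$y_{n+1}-y_n=\gamma_n(f_n+\epsilon_n),$$

where $\epsilon_n$ is a bounded martingale difference sequence.

*Proof of Lemma 1:* (a) The gradient of $S$ is uniformly continuous on the box containing the process, so

$$\frac{S(y_{n+1})-S(y_n)}{\gamma_n}=\nabla S(y_n)\cdot f_n+\nabla S(y_n)\cdot\epsilon_n+o(1).$$

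Since $S(y_n)$ is bounded and $1/\gamma_n$ increases, summation by parts shows that the left sides for $n\le T$ add up to $O(1/\gamma_T)=o(T)$. The martingale terms add up to $o(T)$ almost surely.

(b) On each late day, the distance from $y_n^{ir}$ to $I$ is multiplied by at most $1-\gamma_nX_n^{ir}$. The series $\sum\gamma_n(X_n^{ir}-\pi_n^{ir})$ is a martingale bounded in $L^2$, so it converges almost surely. As $\pi_n^{ir}$ is bounded away from zero, $\sum\gamma_nX_n^{ir}=\infty$. ■

*Proof of Lemma 2:* (a) The process and the solutions of (3) stay in a compact box, on which the field is bounded and Lipschitz in $y$. Let $e_k$ be the distance on day $k$ of a cycle that starts on day $n$. For a constant $M$,

$$e_k\le\Big|\sum_{l=n}^{k-1}\gamma_l\epsilon_l\Big|+M\sum_{l\ge n}\gamma_l^2+M\sup_{l\ge n}\gamma_l+M\sum_{l=n}^{k-1}\gamma_le_l.$$

The second term is the error of the Euler scheme, and the third accounts for the jumps of the path. The series $\sum\gamma_l\epsilon_l$ converges almost surely, so the first three terms tend to zero as $n\to\infty$, uniformly in $k$. Cycles have bounded length, and Gronwall's inequality concludes.

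(b) A cycle starting on day $n$ contains $O(n^\alpha)=o(n)$ days, so $\gamma_k/\gamma_n\to1$ uniformly within it. Its ordinary and weighted averages therefore differ by $o(1)$. The cycle in progress on day $T$ contributes only $o(T)$ days to the average up to $T$. ■
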